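\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\one}{\mathbf{1}}

\title{A Traveling Salesman Theorem for the Power Spectrum of a Distance Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the distance to a compact planar set $Y$, and let $\phi=\exp(iS/\tau)$ be its complex wave representation (CWR). For finite $Y$, Gurumoorthy and Rangarajan showed that the power spectrum of $\phi$ collapses onto the unit circle as $\tau\to0$. We ask what is measured by the power that misses the circle. Inside the circle the answer is length. There is an absolute $\rho_0<1$ such that the power in a disk of radius $\rho\in[\rho_0,1)$ is comparable to $\tau$ times the length of the shortest curve passing within $\tau$ of every point of $Y$, uniformly over all sets of unit diameter and all small $\tau$. This fails for $\rho<1/2$, but it holds for every $\rho<1$ after averaging over an octave of $\tau$. Thus \emph{$Y$ lies on a rectifiable curve if and only if the interior power is $O(\tau)$}. Outside the circle the same criterion is false, and the sharp rate for subsets of rectifiable curves is $\tau\sqrt{\log(1/\tau)}$.
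\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{POWER SPECTRUM OF A DISTANCE TRANSFORM}{A SPECTRAL TRAVELING SALESMAN THEOREM}

\section{Introduction}

The distance transform of a nonempty closed set $Y\subset\R^2$ is
\[
S(x)\equiv\min_{y\in Y}|x-y|.
\]
It satisfies $|\nabla S|=1$ almost everywhere off $Y$. When $Y$ is finite, its graph consists of cones that meet in folds above the edges of the Voronoi diagram. Gurumoorthy and Rangarajan \cite{GR} studied the \emph{complex wave representation} (CWR) $\phi=\exp(iS/\tau)$ through its normalized Fourier transform and power spectrum on a polygon $\Omega$ of area $L$:
\begin{equation}
F_\tau(\xi)\equiv\frac{1}{2\pi\tau\sqrt L}\int_\Omega \exp\Big(\frac{i}{\tau}\big(S(x)-\xi\cdot x\big)\Big)\,dx,\qquad P_\tau\equiv|F_\tau|^2 .
\end{equation}
The function $P_\tau$ is a probability density. Their Circle Theorem says that $F_\tau(\xi)\to0$ when $|\xi|\ne1$, and their main theorem identifies the limit of $P_\tau$ on the circle with the distribution of the direction of $\nabla S$. They first excise neighborhoods of the points and of the Voronoi edges. We integrate over all of $\Omega$, as one does in computation, because the effect studied here comes from the excised parts.

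Later work extended the limit theorem to smooth phases in any dimension, where $P_\tau(\xi)=O(\tau)$ for each fixed phase and each $\xi$ outside the range of its gradient \cite{GRC}. Error bounds for sampled smooth phases in one dimension are given in \cite{GRerr}. In these works the power off the limiting support is an error term. We ask \emph{how this error depends on $Y$}, allowing $Y$ to be any compact set.

The answer involves the quantity
\[
\ell_\tau(Y)\equiv\inf\{\text{length of }\Gamma:\ \text{the curve }\Gamma\text{ passes within }\tau\text{ of every point of }Y\}.
\]
By the Arzel\`a--Ascoli theorem, as $\tau\to0$ it increases to $\ell_0(Y)\in[0,\infty]$, the length of the shortest curve containing $Y$. The analyst's traveling salesman theorem of Jones \cite{Jones} computes $\ell_0(Y)$, up to a constant factor, from a sum of flatness coefficients over all locations and scales. Alvarado, Ghinassi and Naples \cite{AGN} recently obtained a truncated version for $\ell_\tau(Y)$. Rectifiability of Ahlfors regular measures has also been characterized through the gradients of smooth, nonlocal substitutes for the distance \cite{DEM,EJM}. We are not aware of an earlier characterization of length by the spectrum of the CWR.

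\section{Main Contribution}

Fix a bounded polygon $\Omega$ containing the disk $B(0,2)$. We call a compact set $Y$ \emph{admissible} if it contains the origin and has diameter one. Every compact set with at least two points is similar to an admissible set. Define the interior and exterior powers
\[
I_\rho(\tau)\equiv\int_{|\xi|\le\rho}P_\tau\,d\xi\quad(0<\rho<1),\qquad
E_\rho(\tau)\equiv\int_{|\xi|\ge\rho}P_\tau\,d\xi\quad(\rho>1).
\]
Throughout, $c$, $C$ and $\tau_0$ are positive constants that may depend on $\rho$, on $\Omega$ and on the filters introduced below, but never on $Y$ or $\tau$.

Theorems~\ref{thm:upper} and \ref{thm:main} show that there is an absolute constant $\rho_0<1$ such that
\begin{equation}\label{eq:main}
c\,\tau\,\ell_\tau(Y)\ \le\ I_\rho(\tau)\ \le\ C\,\tau\,\ell_\tau(Y)
\end{equation}
for $\rho_0\le\rho<1$, every admissible $Y$ and every $\tau\le\tau_0$. Nothing is assumed about the regularity, cardinality or spacing of $Y$. The upper bound holds for all $\rho<1$, and so does the lower bound once $I_\rho$ is averaged over $[\tau/2,\tau]$. Without averaging, the lower bound fails for $\rho<1/2$ (Proposition~\ref{prop:half}). The unaveraged bound rests on a rigidity statement, Theorem~\ref{thm:nogap}: for no nonempty closed set $Y$ can the Fourier transform of $e^{iS}$ vanish on the whole open unit disk.

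The two sides of the circle behave differently. Theorem~\ref{thm:outside} gives
\[
E_\rho(\tau)\le C\,\tau\,\ell_\tau(Y)\sqrt{\log(1/\tau)},
\]
and shows that the last factor is attained by finite subsets of Lipschitz graphs.

\subsection{Motivation from the theory of folds}

In the Aviles--Giga model, a fold in a solution of $|\nabla S|=1$ costs the cube of its angle per unit length \cite{JK}. This energy is detected by the entropies of \cite{JK,DKMO}, and it controls differences of $\nabla S$ through div--curl and interaction identities \cite{GP,LP,GL}. Our Lemma~\ref{lem:increments} is a global estimate of this kind, and its method is taken from those papers. A cubic function of the angle also appears in the formula of Fiala and Hartman for the length of parallel curves \cite{Fiala,Hartman}. We use that formula to bound the fold energy by the tour length. The interior power turns out to be even less sensitive to shallow folds than the cubic energy is, while the exterior power is more sensitive.

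\section{The Fold Energy of the Distance Transform}\label{sec:folds}

In this section the unit of length is $\tau$. For a nonempty compact set $Y$ of any size, write
\[
\Lambda\equiv1+\ell_1(Y),\qquad Y^t\equiv\{S\le t\},\qquad n\equiv\nabla S,\qquad \delta_hf(x)\equiv f(x+h)-f(x).
\]
Some curve of length at most $\Lambda$ passes within distance one of each point of $Y$. It can be covered by $1+\Lambda/t$ disks of radius $t$. Hence
\begin{equation}\label{eq:tube}
\operatorname{diam}Y\le\Lambda+1,\qquad |Y^t|\le Ct(t+\Lambda)\quad\text{for }t\ge1,
\end{equation}
where $|\cdot|$ denotes area.

Now let $Y$ be finite and let $J$ be the union of its Voronoi edges, with arc length $ds$. Along an edge, the two values of $n$ make an angle $2a$ with $0<a\le\pi/2$, and the edge bisects this angle.

\begin{lemma}\label{lem:fold}
For every finite $Y$, $\displaystyle\int_{J\cap\{S>2\}}a^3\,ds\le C\Lambda$.
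\end{lemma}

\begin{proof}
The level set $\{S=t\}$ consists of circular arcs of radius $t$. Its length is $\mathcal L(t)=t\Theta(t)$, where $\Theta$ is the total angle of the arcs. The function $\Theta$ is continuous and nonincreasing, and it is smooth except at finitely many $t$. For all other $t$, the arcs meet in pairs at the points of $J\cap\{S=t\}$, forming reentrant corners with turning angle $-2a$. Along an edge $t\sin a$ is constant, so each end of an arc recedes at the angular rate $(\tan a)/t$. This and the Gauss--Bonnet formula give
\[
t\Theta'(t)=-2\sum\tan a,\qquad \Theta(t)-2\sum a=2\pi\chi(Y^t)\le2\pi\nu(t).
\]
Here the sums run over the corners, $\chi$ is the Euler characteristic, and $\nu(t)$ is the number of components of $Y^t$. Therefore
\[
2\sum(\tan a-a)\le2\pi\nu(t)-\mathcal L'(t).
\]
By the coarea formula there is $t_0\in[1,2]$ with $\mathcal L(t_0)\le|Y^2|\le C\Lambda$. Integrate from $t_0$ to $T$. We have $dt=\cos a\,ds$ along $J$, and $\mathcal L(T)\ge2\pi T$ by the isoperimetric inequality. Letting $T\to\infty$, we get
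\[
2\int_{J\cap\{S>2\}}(\sin a-a\cos a)\,ds\le C\Lambda+2\pi\int_1^\infty(\nu(t)-1)\,dt .
\]
List the points of $Y$ in the order in which the curve above first comes within distance one of them. Consecutive points are at distance at most $g_i+2$, where $g_i\ge0$ and $\sum g_i\le\Lambda$. Thus $\nu(t)-1\le\#\{i:g_i>2(t-1)\}$, and the last integral is at most $\Lambda/2$. Finally, $\sin a-a\cos a\ge ca^3$ on $[0,\pi/2]$.
\end{proof}

The fold energy controls the differences of $n$ as follows. The proof is in Appendix~\ref{app:increments}.

\begin{lemma}\label{lem:increments}
For every finite $Y$, every $h\in\R^2$ and every integer $N\ge1$,
\begin{align}
\int_{\R^2}|\delta_hn|^4\,dx&\le C(1+|h|)^2\Lambda,\label{eq:L4}\\
\int_{\{|\delta_hn|\ge2/N\}}|\delta_hn|^2\,dx&\le CN(1+|h|)^2\Lambda.\label{eq:L2}
\end{align}
\end{lemma}

\section{The Fourier Transform of the CWR Inside the Circle}\label{sec:upper}

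We use the convention $\hat k(\xi)=\int k(x)e^{-i\xi\cdot x}dx$. A \emph{filter} is a function $k$ such that $\hat k$ is smooth, radial and compactly supported, with $0\le\hat k\le1$.

In all proofs we magnify the plane by the factor $D\equiv1/\tau$ and keep the names $Y$ and $S$ for the magnified set and its distance transform. Thus $0\in Y$, $\operatorname{diam}Y=D$, and the window is $Q\equiv D\Omega$. The original $\ell_\tau$ equals $\tau\ell_1(Y)$, which is comparable to $\tau\Lambda$ because $\ell_1(Y)\ge D-2$. Put $u_\lambda\equiv e^{i\lambda S}$ and $u\equiv u_1$. Plancherel's theorem gives
\begin{equation}\label{eq:rescale}
\int\hat k(\lambda\xi)^2P_{\tau/\lambda}(\xi)\,d\xi=\frac{\tau^2}{L}\,\|k*(\one_Qu_\lambda)\|_2^2 .
\end{equation}
The window has little effect. If $|f|\le1$, then $|k*(\one_Qf)-\one_Q(k*f)|$ is at most $C(1+\dist(x,\partial Q))^{-3}$ at the point $x$, since $k$ decays rapidly. As $Q\supset B(0,2D)$, it follows that
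\begin{gather}
\|k*(\one_Qf)-\one_Q(k*f)\|_2^2\le CD,\label{eq:window}\\
\|k*(\one_Qf)\|_2^2\ge\frac12\int_{B(0,3D/2)}|k*f|^2\,dx-C.\label{eq:window2}
\end{gather}

\begin{theorem}\label{thm:upper}
If $0<\rho<1$, then $I_\rho(\tau)\le C\tau\ell_\tau(Y)$ for every admissible $Y$ and every $\tau\le\tau_0$.
\end{theorem}

\subsection{An Intuitive View of Theorem~\ref{thm:upper}}

A straight fold has the wave function
\[
w(x)=\exp\big(i\lambda(x_1\cos a-|x_2|\sin a)\big).
\]
The function $g(t)=e^{-i\sigma|t|}$ satisfies $(\eta^2-\sigma^2)\hat g(\eta)=2i\sigma$. Hence, if $\hat k$ vanishes near the circle $|\xi|=\lambda$, we have the exact formula
\begin{equation}\label{eq:wedge}
k*w(x)=\frac{i\lambda\sin a}{\pi}\,e^{i\lambda x_1\cos a}\int_\R\frac{\hat k(\lambda\cos a,\eta)}{\eta^2-\lambda^2\sin^2a}\,e^{i\eta x_2}\,d\eta .
\end{equation}
For $\lambda=1$, the fold spreads power along the line through its two gradients. When $a$ is small, this line is almost tangent to the unit circle. It misses the disk $|\xi|\le\rho$, but it carries power of order $a^2$ per unit length into the exterior. The proof uses the fact that no tangent to the circle passes through an interior frequency.

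\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $k$ be a filter with $\hat k$ supported in the open unit disk. We claim that every nonempty compact $Y$ satisfies
\begin{equation}\label{eq:global}
\|k*u\|_{L^2(\R^2)}^2\le C\Lambda .
\end{equation}
Suppose first that $Y$ is finite. For a unit vector $e$, define $k_e$ by $\hat k_e(\xi)=\hat k(\xi)/(1-e\cdot\xi)$. The denominator is bounded below on the support of $\hat k$, so $|k_e(h)|\le C(1+|h|)^{-4}$ uniformly in $e$. The operator $1+ie\cdot\nabla$ has symbol $1-e\cdot\xi$, and $|n|=1$ gives
\[
(1+ie\cdot\nabla)u=(1-e\cdot n)u=\tfrac12|n-e|^2u .
\]
Thus $k*u=\frac12k_e*(|n-e|^2u)$ everywhere, for every $e$. At the point $x$ we choose $e=n(x)$ and find
\[
|k*u(x)|\le C\int(1+|h|)^{-4}\,|\delta_hn(x)|^2\,dh\qquad\text{for almost every }x.
\]
Minkowski's inequality and \eqref{eq:L4} now give \eqref{eq:global}. A compact $Y$ is a Hausdorff limit of finite subsets, whose values of $\Lambda$ do not exceed that of $Y$. The functions $k*u$ converge pointwise, so \eqref{eq:global} follows from Fatou's lemma.

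Choose $k$ with $\hat k=1$ on $|\xi|\le\rho$. By \eqref{eq:rescale}, \eqref{eq:window} and \eqref{eq:global}, we have $I_\rho(\tau)\le C\tau^2(\Lambda+D)\le C\tau^2\Lambda$.
\end{proof}

\section{Interior Power as Tour Length}

Our principal result is the reverse inequality.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0<1$ such that the following hold for every admissible $Y$ and every $\tau\le\tau_0$.
\begin{enumerate}
\item[{\rm(i)}] If $\rho_0\le\rho<1$, then $I_\rho(\tau)\ge c\tau\ell_\tau(Y)$.
\item[{\rm(ii)}] If $0<\rho<1$, then $\int_1^2I_\rho(\tau/\lambda)\,d\lambda\ge c\tau\ell_\tau(Y)$.
\end{enumerate}
\end{theorem}

\subsection{An Intuitive View of Theorem~\ref{thm:main}}

A short tour spends its length either close to $Y$ or in crossing gaps. In the middle of a gap that must be crossed, the waves from the two sides collide almost head on. By \eqref{eq:wedge}, they send power into the interior in proportion to the width of the gap. Close to $Y$ there is no simple model, and the contributions of neighboring folds can cancel. We show that they cannot cancel for a whole interval of wavelengths. We also show that at one wavelength they cannot cancel at all interior frequencies.

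\subsection{Proof of Theorem~\ref{thm:main}}

We treat the gaps and the sources separately, and defer two arguments to the appendices. Table~\ref{tab:symbols} collects the notation.

\begin{table}[ht]
\caption{Notation in the magnified plane}\label{tab:symbols}
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline\hline
$D$, $\Lambda$ & The diameter $1/\tau$ of $Y$, and $1+\ell_1(Y)$.\\
\hline
$u_\lambda$, $u$ & The waves $e^{i\lambda S}$ and $e^{iS}$.\\
\hline
$k_\rho$ & A filter whose transform is positive exactly on $|\xi|<\rho$.\\
\hline
$Z$, $\mathcal T$ & A net in $Y$ at unit scale, and its minimum spanning tree.\\
\hline
$W_\rho(\lambda)$ & The integral of $|k_\rho*u_\lambda|^2$ over $B(0,3D/2)$.\\
\hline
\end{tabular}
\end{table}

Let $\hat k_1(\xi)=\exp\big(1-(1-|\xi|^2)^{-1}\big)$ for $|\xi|<1$ and $\hat k_1(\xi)=0$ otherwise. Set $\hat k_\rho(\xi)=\hat k_1(\xi/\rho)$ and
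\[
W_\rho(\lambda)\equiv\int_{B(0,3D/2)}|k_\rho*u_\lambda|^2\,dx .
\]
By \eqref{eq:rescale} and \eqref{eq:window2},
\begin{equation}\label{eq:IW}
I_\rho(\tau/\lambda)\ge c\tau^2\,(W_\rho(\lambda)-C)\qquad(1\le\lambda\le2).
\end{equation}
Let $Z$ be a maximal subset of $Y$ whose points are at mutual distance at least one, and let $\mathcal T$ be a Euclidean minimum spanning tree of $Z$. A walk that traverses each edge twice passes within distance one of all of $Y$. Writing $|e|$ for the length of an edge, we have for every $G>0$
\begin{equation}\label{eq:split}
\ell_1(Y)\le2G\,\#Z+2\sum_{e\in\mathcal T,\ |e|\ge G}|e| .
\end{equation}

\subsection*{The gaps}

The long edges are handled by the next lemma, proved in Appendix~\ref{app:gaps}.

\begin{lemma}\label{lem:gaps}
For each $0<\rho<1$ there is a constant $G$, depending only on $\rho$, such that
\[
W_\rho(\lambda)\ge c\sum_{e\in\mathcal T,\ |e|\ge G}|e|\qquad\text{for all }\lambda\in[1,2].
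\]
\end{lemma}

\subsection*{The sources, averaged over the wavelength}

Fix $0<\rho<1$ and a point $x$ with $S(x)\le1$. Since $S\ge0$, the function
\[
H(\lambda)\equiv\int k_\rho(h)\,e^{i\lambda S(x-h)}\,dh
\]
is holomorphic in the upper half-plane, continuous on its closure, and bounded there by $\|k_\rho\|_1$. Moreover $H(0)=1$ and $|H'|\le\int|k_\rho(h)|(1+|h|)\,dh$. So $|H(i\epsilon)|\ge1/2$ for some $\epsilon>0$ depending only on $\rho$. Let $\omega$ be the Poisson measure of the point $i\epsilon$ on $\R$. As $\log|H|$ is subharmonic and bounded above,
\[
-\log2\le\int_\R\log|H|\,d\omega\le\int_1^2\log|H|\,d\omega+\log\|k_\rho\|_1 .
\]
Jensen's inequality now gives $\int_1^2|H|^2\,d\lambda\ge c$. Integrating over $x\in Y^1$, we get
\begin{equation}\label{eq:sourcesavg}
\int_1^2W_\rho(\lambda)\,d\lambda\ge c\,|Y^1|\ge c\,\#Z .
\end{equation}

\subsection*{The sources at a single wavelength}

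Here we need the following theorem, proved in Appendix~\ref{app:nogap}. It applies to unbounded sets too.

\begin{theorem}[No-Gap Theorem]\label{thm:nogap}
If $S$ is the distance transform of a nonempty closed subset of $\R^2$, then the distributional Fourier transform of $e^{iS}$ does not vanish identically on $\{|\xi|<1\}$.
\end{theorem}

Put $\rho_j=1-1/j$ for $j\ge2$. We claim that for some $j$, every closed set $Y$ and every $y\in Y$ satisfy
\begin{equation}\label{eq:local}
\int_{B(y,j)}|k_{\rho_j}*u|^2\,dx\ge\frac1j .
\end{equation}
Otherwise, for each $j$ there is a distance transform $S_j$ that violates \eqref{eq:local} with $y=0$. A subsequence converges locally uniformly to the distance transform $S$ of a closed set containing $0$. Since $k_{\rho_j}\to k_1$ in $L^1$, we obtain $k_1*e^{iS}=0$. But $\hat k_1>0$ on the open unit disk, so this contradicts Theorem~\ref{thm:nogap}.

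Let $\rho_0=\rho_j$ for such a $j$. The disks $B(y,j)$ with $y\in Z$ have bounded overlap, and they lie in $B(0,3D/2)$ when $\tau$ is small. Hence
\begin{equation}\label{eq:sources}
W_{\rho_0}(1)\ge c\,\#Z .
\end{equation}

\subsection*{Assembling the estimates}

Inequality~\eqref{eq:split}, Lemma~\ref{lem:gaps} and \eqref{eq:sources} give $W_{\rho_0}(1)\ge c\,\ell_1(Y)$. With \eqref{eq:sourcesavg} in place of \eqref{eq:sources}, they give $\int_1^2W_\rho\,d\lambda\ge c\,\ell_1(Y)$ for each $\rho<1$. Since $\ell_1(Y)\ge D-2$, the constant subtracted in \eqref{eq:IW} is absorbed when $\tau$ is small. This proves (ii), and it proves (i) for $\rho=\rho_0$. As $I_\rho$ increases with $\rho$, Theorem~\ref{thm:main} follows.

\section{Consequences of the Main Theorem}

\begin{corollary}\label{cor:tst}
For every $0<\rho<1$ and every admissible $Y$,
\[
c\,\ell_0(Y)\le\limsup_{\tau\to0}\frac{I_\rho(\tau)}{\tau}\le C\,\ell_0(Y).
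\]
In particular, $Y$ lies on a rectifiable curve if and only if $I_\rho(\tau)=O(\tau)$. For $\rho\ge\rho_0$ the lower limit satisfies the same bounds.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(ii) provides $\tau'\in[\tau/2,\tau]$ with $I_\rho(\tau')\ge c\tau\ell_\tau(Y)$, and for $\rho\ge\rho_0$ we may take $\tau'=\tau$. Combine this with Theorem~\ref{thm:upper} and $\ell_\tau\uparrow\ell_0$.
\end{proof}

\begin{corollary}\label{cor:dim}
If an admissible set $Y$ has upper box dimension $d$, then for every $0<\rho<1$,
\[
\limsup_{\tau\to0}\frac{\log I_\rho(\tau)}{\log(1/\tau)}=\max(1,d)-2 .
\]
\end{corollary}

\begin{proof}
Let $N(t)$ be the size of a maximal $t$-separated subset of $Y$. For small $\tau$,
\[
c\max\big(1,\tau N(\tau)\big)\le\ell_\tau(Y)\le C\sum_{j\ge0,\ 2^{-j}\ge\tau/2}2^{-j}N(2^{-j}).
\]
The first bound follows from \eqref{eq:tube}. For the second, join each point of each dyadic net to the nearest point of the preceding net. Hence $\limsup\log\ell_\tau/\log(1/\tau)=\max(1,d)$, and we conclude as in Corollary~\ref{cor:tst}.
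\end{proof}

The restriction on $\rho$ in \eqref{eq:main} cannot be dropped.

\begin{proposition}\label{prop:half}
If $\rho<1/2$, then there are arbitrarily small $\tau$ and admissible sets $Y$ with $I_\rho(\tau)\le C\tau$ and $\tau\ell_\tau(Y)\ge c$. Hence $\rho_0\ge1/2$.
\end{proposition}

\begin{proof}
In the magnified plane take $Y=\{0,4\pi,\dots,4\pi j\}\times[0,4\pi j]$, so that $D=4\sqrt2\,\pi j$. By \eqref{eq:tube}, $\Lambda\ge cD^2$. On the square $\Sigma=[0,4\pi j]^2$, the wave $u$ equals $v(x)\equiv\exp(i\dist(x_1,4\pi\mathbb Z))$. This function has period $4\pi$ and mean zero, so its frequencies have modulus at least $1/2$. Off $\Sigma$, the wave $u$ equals the wave $v'$ of the set $Y\cap\partial\Sigma$, which lies on a curve of length $CD$.

Take a filter with $\hat k=1$ on $|\xi|\le\rho$ and support in $|\xi|<1/2$. Then $k*v=0$, and $\|k*v'\|_2^2\le CD$ by \eqref{eq:global}. Write $u=v'+\one_\Sigma v-\one_\Sigma v'$ and apply \eqref{eq:window} with $\Sigma$ in place of $Q$. This gives $\|k*u\|_2^2\le CD$. By \eqref{eq:rescale} and \eqref{eq:window}, $I_\rho(\tau)\le C\tau$.
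\end{proof}

\section{The Fourier Transform of the CWR Outside the Circle}

\begin{theorem}\label{thm:outside}
Let $\rho>1$.
\begin{enumerate}
\item[{\rm(i)}] For every admissible $Y$ and $\tau\le\tau_0$, $E_\rho(\tau)\le C\tau\ell_\tau(Y)\sqrt{\log(1/\tau)}$.
\item[{\rm(ii)}] For every $\tau\le\tau_0$ there is a finite admissible $Y$ with $\ell_0(Y)\le2$ and $E_\rho(\tau)\ge c\tau\sqrt{\log(1/\tau)}$.
\item[{\rm(iii)}] There is a single admissible $Y$ with $\ell_0(Y)\le2$ such that, for all $\tau\le\tau_0$, $E_\rho(\tau)\ge c\tau\sqrt{\log(1/\tau)}/\log\log(1/\tau)$.
\end{enumerate}
The sets in {\rm(ii)} and {\rm(iii)} lie on Lipschitz graphs.
\end{theorem}

\subsection{An Intuitive View of Theorem~\ref{thm:outside}}

Bend a segment by a small angle $\beta$ at each of $N$ dyadic scales. Its length stays bounded if $N\beta^2\le1$. Each scale creates folds with angle about $\beta$ and total length about $1/\beta$. By \eqref{eq:wedge} their exterior power is about $\tau\beta$. Taking $\beta=N^{-1/2}$ and $N\approx\log(1/\tau)$ suggests the stated rate.

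\subsection{Proof of Theorem~\ref{thm:outside}}

We prove (i) here and construct the examples in Appendix~\ref{app:example}.

\begin{proof}
At fixed $\tau$, the exterior power is continuous in $Y$ for the Hausdorff metric, so we may assume that $Y$ is finite. We work in the magnified plane.

We first bound $\delta_hn$ in $L^1(Q)$. Inside a Voronoi cell the Hessian of $S$ has eigenvalues $1/S$ and $0$. Its singular part lives on $J$ and is negative semidefinite of rank one. Hence $|\nabla^2S|=2/S-\Delta S$ as measures. Choose $T=CD+|h|\ge3$ so that $S\le T$ on $Q\cup(Q+h)$. Let $\eta$ be the trapezoidal function that equals one on $[3,T]$ and vanishes outside $[2,2T]$. Since $-\int\eta(S)\Delta S=\int\eta'(S)\,dx$, the total variation of the field $\eta(S)n$ is at most
\[
\int\Big(\frac{2\eta(S)}{S}+\eta'(S)+|\eta'(S)|\Big)dx\le\int_{\{2<S<2T\}}\frac{2\,dx}{S}+2|Y^3|\le C(\Lambda\log T+T).
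\]
The last step applies \eqref{eq:tube} to dyadic ranges of $S$. On $Q$, the differences of $n$ and of $\eta(S)n$ agree outside a set of area $2|Y^3|$. Since $D\le\Lambda+1$, we obtain
\[
\int_Q|\delta_hn|\,dx\le C(1+|h|)^2\Lambda\log D .
\]
Use this where $|\delta_hn|<2/N$ and use \eqref{eq:L2} elsewhere, with $N=\lceil\sqrt{\log D}\,\rceil$. The result is
\begin{equation}\label{eq:sqrtlog}
\int_Q|\delta_hn|^2\,dx\le C(1+|h|)^2\Lambda\sqrt{\log D}.
\end{equation}

Now take a filter with $\hat k=1$ on $|\xi|\le1$ and support in $|\xi|<\rho$. Since $\hat k(n(x))=1$,
\begin{align*}
|u(x)-k*u(x)|&=\Big|\int k(h)\big(u(x)e^{-in(x)\cdot h}-u(x-h)\big)\,dh\Big|\\
&\le\int|k(h)|\,|h|\int_0^1|\delta_{-th}n(x)|\,dt\,dh .
\end{align*}
By Minkowski's inequality and \eqref{eq:sqrtlog}, $\|u-k*u\|_{L^2(Q)}^2\le C\Lambda\sqrt{\log D}$. Plancherel's theorem and \eqref{eq:window} then give
\[
E_\rho(\tau)\le\frac{\tau^2}{L}\|\one_Qu-k*(\one_Qu)\|_2^2\le C\tau^2\Lambda\sqrt{\log D},
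\]
which is (i).
\end{proof}

\section{Significance of the result and concluding remarks}

The power on the unit circle records the directions of $\nabla S$ \cite{GR}. By \eqref{eq:main}, the power inside the circle records the cost of visiting $Y$ at resolution $\tau$. Together with Theorem~\ref{thm:outside}, this determines the order of the largest power that can lie outside a fixed annulus around the unit circle. Over admissible sets with $\ell_0(Y)\le2$, that order is $\tau\sqrt{\log(1/\tau)}$.

\subsection{Advantages of the spectral criterion}

Jones's sum requires a fitted line at every location and scale. The interior power requires one Fourier transform at one wavelength. The estimate also says how small $\tau$ must be before the spectrum concentrates on the circle. For an admissible square grid of $K$ points, $\ell_\tau$ is comparable to $\min(\sqrt K,1/\tau)$. A fixed fraction of the power therefore stays in $|\xi|\le\rho_0$ until $\tau$ is small compared with $K^{-1/2}$.

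\subsection{Possible extensions}

Our $\rho_0$ comes from a compactness argument. We know only that its optimal value lies in $[1/2,1)$. We have not optimized the constants in \eqref{eq:main}, nor treated the aliasing caused by sampling $\phi$ on a grid. In three dimensions the folds are surfaces, so the interior power should measure an area associated with $Y$. We leave the identification of that area open.

\appendix

\section{Proof of Lemma~\ref{lem:increments}}\label{app:increments}

\begin{proof}
We may assume that $0\in Y$ and $h=(|h|,0)$. Write $e(\theta)=(\cos\theta,\sin\theta)$ and $n=e(\theta)$. For an integer $m\ge2$, let $\Phi_m$ and $\Psi_m$ be the $2\pi$-periodic vector functions of mean zero with
\[
\Phi_m'(\theta)=\cos(m\theta)\,e(\theta),\qquad\Psi_m'(\theta)=\sin(m\theta)\,e(\theta).
\]
They are $1$-Lipschitz and bounded by $C/m$. For $m=2$ they are the Jin--Kohn entropies, up to normalization. If $\theta-\theta'=2\alpha$, symmetrizing a double integral over $[\theta',\theta]^2$ gives
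\begin{align}
&\det\big(\Phi_m(\theta)-\Phi_m(\theta'),\ \Psi_m(\theta)-\Psi_m(\theta')\big)\nonumber\\
&\qquad=\frac12\iint\sin\big(m(q-p)\big)\sin(q-p)\,dp\,dq\nonumber\\
&\qquad=\frac{\sin^2((m-1)\alpha)}{(m-1)^2}-\frac{\sin^2((m+1)\alpha)}{(m+1)^2}\equiv d_m(\alpha).\label{eq:det}
\end{align}

In a Voronoi cell, $\theta$ is the polar angle about the site, so $n\cdot\nabla\theta=0$. Thus $\Phi_m(\theta)$ and $\Psi_m(\theta)$ are divergence free there. Across an edge, $\theta$ takes the values $\theta_0\pm a$ and the normal is $e(\theta_0+\pi/2)$. The normal component of $\Phi_m(\theta)$ therefore jumps by
\[
\Big|\int_{-a}^a\cos\big(m(\theta_0+s)\big)\sin s\,ds\Big|\le\int_{-a}^a|\sin ms\,\sin s|\,ds\le ma^3,
\]
and the same bound holds for $\Psi_m$. Let $\zeta$ be a smooth function increasing from $0$ on $[0,2]$ to $1$ on $[3,\infty)$. Set $A=\zeta(S)\Phi_m(\theta)$ and $B=\zeta(S)\Psi_m(\theta)$. By Lemma~\ref{lem:fold} and \eqref{eq:tube}, $\dv A$ and $\dv B$ are measures of mass at most $Cm\Lambda$.

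For smooth fields $A$ and $B$, put
\[
V(x)=\int_0^{|h|}A_2(x_1+s,x_2)\,ds,\qquad U(x)=\int_0^{|h|}(\dv A)(x_1+s,x_2)\,ds .
\]
Then $\delta_hA=(U-\partial_2V,\partial_1V)$, and hence
\[
\det(\delta_hA,\delta_hB)=U\,\delta_hB_2+V\,\delta_h(\dv B)-\dv(V\delta_hB).
\]
Let $\kappa_R$ be a cutoff with values in $[0,1]$ that equals one on $B(0,R)$, vanishes off $B(0,2R)$, and satisfies $|\nabla\kappa_R|\le C/R$. Apply the identity to mollifications of our fields, integrate against $\kappa_R$, and remove the mollification. Since $|A|,|B|\le C/m$, we find
\[
\Big|\int\kappa_R\det(\delta_hA,\delta_hB)\,dx\Big|\le C|h|\Lambda+C|h|\int|\nabla\kappa_R|\,|\delta_hB|\,dx .
\]
We have $|n(x)-x/|x||\le2\operatorname{diam}Y/|x|$. So for large $R$, $|\delta_hB|\le C(|h|+\Lambda)/R$ on the support of $\nabla\kappa_R$, and the right side is at most $C(1+|h|)^2\Lambda$.

Define $\alpha(x)\in[0,\pi/2]$ by $|\delta_hn|=2\sin\alpha$. By \eqref{eq:det}, $\det(\delta_hA,\delta_hB)=d_m(\alpha)$ outside a set of area $2|Y^3|\le C\Lambda$, on which both sides are bounded. Thus $\int\kappa_Rd_m(\alpha)\,dx\le C(1+|h|)^2\Lambda$, uniformly in $m$. The sum over $m=2,4,\dots,2N$ telescopes to a nonnegative function, and Fatou's lemma gives
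\[
\int_{\R^2}\Big(\sin^2\alpha-\frac{\sin^2((2N+1)\alpha)}{(2N+1)^2}\Big)dx\le CN(1+|h|)^2\Lambda .
\]
For $N=1$ the integrand is $\frac83\sin^4\alpha-\frac{16}9\sin^6\alpha\ge\frac89\sin^4\alpha$, which proves \eqref{eq:L4}. For any $N$ it is at least $\frac34\sin^2\alpha$ where $\sin\alpha\ge1/N$, which proves \eqref{eq:L2}.
\end{proof}

\section{Proof of Lemma~\ref{lem:gaps}}\label{app:gaps}

We attach disjoint regions to the edges of the tree, a device that goes back to Gilbert and Pollak \cite{GiP}.

\begin{proof}
Let $\epsilon>0$ be small, depending only on $\rho$, and put $G=\epsilon^{-2}$. Take an edge $e=[p,q]$ with length $b\ge G$, midpoint $m$ and direction $v=(q-p)/b$. The disk $B_e=B(m,\epsilon b)$ lies in $B(0,3D/2)$. Deleting $e$ splits $Z$ into $Z_1\ni p$ and $Z_2\ni q$, and minimality gives $\dist(Z_1,Z_2)=b$. Let $Y_i$ be the set of points of $Y$ within distance one of $Z_i$, and let $S_i$ be its distance transform. Then $S=\min(S_1,S_2)$.

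Every $y\in Y_1$ satisfies $|y-q|\ge b-1\ge(1-\epsilon)b$. The identity $|y-p|^2+|y-q|^2=2|y-m|^2+b^2/2$ then shows that
\begin{equation}\label{eq:near}
y\in Y_1,\quad|y-m|\le(\tfrac12+2\epsilon)b\quad\Longrightarrow\quad|y-p|\le3\sqrt\epsilon\,b .
\end{equation}
The same holds for $Y_2$ and $q$. This applies to the points of $Y_i$ nearest to any $x\in B_e$. Hence $\nabla S_1=v+O(\sqrt\epsilon)$ and $\nabla S_2=-v+O(\sqrt\epsilon)$ almost everywhere in $B_e$. Also $b/2-1\le S_i(m)\le b/2$, so on $B_e$
\[
S_1(x)-S_2(x)=2v\cdot(x-m)+O(\epsilon^{3/2}b).
\]
Every line parallel to $v$ and within $\epsilon b/4$ of $m$ therefore contains a point $z\in B(m,\epsilon b/2)$ with $S_1(z)=S_2(z)$. At such a point,
\[
\big|u_\lambda(z+x)-u_\lambda(z)e^{-i\lambda|v\cdot x|}\big|\le C\sqrt\epsilon\,|x|\qquad\text{for all }x\in\R^2 .
\]
For $|x|<\epsilon b/2$ this follows from the gradient bounds. For larger $x$ it is trivial, since $\epsilon b\ge1/\epsilon$. Formula~\eqref{eq:wedge} with $a=\pi/2$ now gives
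\[
|k_\rho*u_\lambda(z)|\ge\frac\lambda\pi\int\frac{\hat k_\rho(0,\eta)}{\lambda^2-\eta^2}\,d\eta-C\sqrt\epsilon\ge c
\]
once $\epsilon$ is small. The function $k_\rho*u_\lambda$ has Lipschitz constant at most $\|\nabla k_\rho\|_1$. Integrating along these lines and then across them, we get $\int_{B_e}|k_\rho*u_\lambda|^2\,dx\ge c\epsilon b$.

It remains to show that the disks $B_e$ are disjoint. Suppose that $x\in B_e\cap B_{e'}$, where $e'\ne e$ has length $b'\le b$. Both ends of $e'$ lie in the same class, say $Z_1$, and both are within $(\frac12+\epsilon)b'$ of $x$. By \eqref{eq:near} both are within $3\sqrt\epsilon\,b$ of $p$. Thus $b'\le6\sqrt\epsilon\,b$ and $|x-p|\le9\sqrt\epsilon\,b$. For small $\epsilon$ this contradicts $|x-p|\ge(\frac12-\epsilon)b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nogap}}\label{app:nogap}

Let $\mathcal G$ be the class of real $1$-Lipschitz functions $f$ on $\R^2$ such that the Fourier transform of $e^{if}$ vanishes on the open unit disk. This class is closed under rigid motions, addition of constants and locally uniform limits. We must show that it contains no distance transform. We begin with two lemmas. The second says that within $\mathcal G$ a beam of parallel rays can neither begin nor end.

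\begin{lemma}\label{lem:bounded}
No bounded distance transform belongs to $\mathcal G$.
\end{lemma}

\begin{proof}
Suppose that $S\in\mathcal G$ is a bounded distance transform. Let $w_R(x)=k_1(x/R)$, which is real and satisfies $w_R\ge c$ on $B(0,cR)$. Put $U=w_Ru$ for large $R$. Then $\hat U=0$ on $|\xi|<1-1/R$. Also $|\nabla U|^2\le|\nabla w_R|^2+|U|^2$, so
\[
\int(|\xi|^2-1)\,|\hat U|^2\,d\xi\le C .
\]
The negative part of the integrand has integral at most $(2/R)\|\hat U\|_2^2\le CR$. Hence $\int\big||\xi|^2-1\big|\,|\hat U|^2\,d\xi\le CR$.

Define $q$ by $\hat q=(|\xi|^2-1)e^{-|\xi|^2}$. Then $\|q*U\|_2^2\le CR$, and $|q*U-w_R(q*u)|\le C/R$ pointwise. It follows that $\int_{B(0,cR)}|q*u|^2\,dx\le CR$. So on some square of side $R^{1/4}$, the integral of $|q*u|^2$ is at most $CR^{-1/2}$.

Translate the centers of these squares to the origin. As $S$ is bounded, a subsequence of the translates converges to the distance transform $S_*$ of a nonempty closed set. The wave $u_*=e^{iS_*}$ satisfies $q*u_*=0$, and so $\Delta u_*+u_*=0$. Therefore $u_*$ and $S_*$ are smooth, and the equation reads $i\Delta S_*-|\nabla S_*|^2+1=0$. This forces $|\nabla S_*|=1$ everywhere, which is impossible at a minimum of $S_*$.
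\end{proof}

\begin{lemma}\label{lem:beam}
There are no sequences $f_j\in\mathcal G$ and $R_j\to\infty$ for which the functions
\[
g_j(t,s)\equiv f_j\big(R_jt,\sqrt{R_j}\,s\big)-R_jt
\]
have both of the following properties:
\begin{enumerate}
\item[{\rm(a)}] $|g_j|\le1$ on a fixed nonempty open set;
\item[{\rm(b)}] $R_j^{-1}\partial_tg_j$ tends to a constant $\gamma\ne0$ almost everywhere on $\mathcal I\times\R$, where $\mathcal I$ is an open half-line.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a subsequence, $\psi_j=e^{ig_j}$ converges weak-$*$ in $L^\infty$ to some $\psi$. By (a), $\operatorname{Re}\psi\ge\cos1$ on an open set. The functions $R_j^{-1}\partial_t\psi_j$ tend to zero as distributions, and by (b) they tend to $i\gamma\psi$ on $\mathcal I\times\R$. Thus $\psi=0$ on $\mathcal I\times\R$.

Let $(\sigma,\eta)$ be the variables dual to $(t,s)$. The transform $\hat\psi_j$ vanishes where $(1+\sigma/R_j)^2+\eta^2/R_j<1$, that is, where $2\sigma+\eta^2+\sigma^2/R_j<0$. Hence $\hat\psi$ vanishes where $2\sigma+\eta^2<0$. Let $\kappa$ be a Schwartz function on $\R$ with $\hat\kappa$ supported in $[-r,r]$. The bounded function
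\[
t\mapsto e^{ir^2t/2}\int\psi(t,s)\kappa(s)\,ds
\]
has spectrum in $[0,\infty)$, so it is the boundary value of a bounded holomorphic function in the upper half-plane. Such a boundary value cannot vanish on a set of positive measure unless it is zero \cite[Chapter II]{Garnett}. It vanishes on $\mathcal I$, and so it is zero. These functions $\kappa$ are dense in $L^1(\R)$, so $\psi=0$, a contradiction.
\end{proof}

We now suppose that the distance transform $S$ of a closed set $Y\ni0$ lies in $\mathcal G$. For $x\notin Y$, we call $(x-y)/|x-y|$ a \emph{direction at $x$} if $y$ is a point of $Y$ nearest to $x$. We write $e_1=(1,0)$.

\subsection*{Distant folds are shallow}

We claim that for each $\epsilon\in(0,1)$ there is $M_\epsilon>0$ such that $v\cdot v'>1-\epsilon$ whenever $v,v'$ are directions at a point where $S\ge M_\epsilon$.

If not, there are points $x_j$ with $S(x_j)\to\infty$ and two directions at $x_j$ that converge to distinct limits. After a rotation these limits are $e_1$ and $v'\ne e_1$. A subsequence of $S(x_j+\cdot)-S(x_j)$ converges locally uniformly to some $f\in\mathcal G$. On $B(x_j,S(x_j)/2)$, the function $S$ is an infimum of functions with Hessian at most $2/S(x_j)$. So $f$ is concave. Comparison with the distances to the two nearest points, together with the Lipschitz bound, gives
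\[
-|x|\le f(x)\le\min(e_1\cdot x,\ v'\cdot x).
\]
Take $f_j=f$ and $R_j=j$ in Lemma~\ref{lem:beam}. For $t<0$ we have $-s^2/(2|t|)\le g_j\le0$, which gives (a). By concavity, $\mu=\lim_{t\to\infty}f(te_1)/t$ exists, and $\mu\le v'\cdot e_1<1$. For each $s$, the concave functions $R_j^{-1}g_j(\cdot,s)$ converge to $(\mu-1)t$ on $t>0$, so their derivatives converge to $\mu-1$. This is (b), and the contradiction proves the claim.

The one-sided derivative of $S$ at $x\notin Y$ along a vector $v$ is the minimum of $v\cdot v'$ over the directions $v'$ at $x$. We deduce that
\begin{equation}\label{eq:growth}
\max_{|x'-x|\le T}S(x')\ge S(x)+(1-\epsilon)T\qquad\text{if }S(x)\ge M_\epsilon,\ T>0 .
\end{equation}
Indeed, maximize $S(x')-(1-\epsilon)|x'-x|$ over this closed disk. At a maximizer, $S(x')\ge S(x)\ge M_\epsilon$. If the maximizer were interior, moving along one of its directions would increase the function. So it lies on the boundary, and \eqref{eq:growth} follows.

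\subsection*{At large scales the set lies in a line}

For some $r_j\to\infty$, the functions $S(r_jx)/r_j$ converge locally uniformly to the distance transform $S_\infty$ of a closed set $Y_\infty\ni0$. We show that $Y_\infty$ is convex, by the argument used for Motzkin's theorem \cite{Motzkin}.

Let $x\notin Y_\infty$, let $y\in Y_\infty$ be nearest to $x$, and put $v=(x-y)/|x-y|$. By \eqref{eq:growth}, for each $T$ there is $x'$ with $|x'-x|\le T$ and $S_\infty(x')\ge|x-y|+T$. Since $S_\infty(x')\le|x'-y|$, the triangle inequality forces $x'=x+Tv$. So $Y_\infty$ avoids the open disks $B(y+rv,r)$ for all large $r$. It therefore lies in the half-plane $\{z:(z-y)\cdot v\le0\}$, which excludes $x$. Thus $Y_\infty$ is convex.

Suppose that $Y_\infty$ contains a disk $B(z,3r)$. Then $S=o(r_j)$ on $B(r_jz,2rr_j)$. By \eqref{eq:growth}, $S<M_{1/2}$ on $B(r_jz,rr_j)$ for large $j$. A limit of the translates $S(r_jz+\cdot)$ then contradicts Lemma~\ref{lem:bounded}. So $Y_\infty$ is a convex set with empty interior, and after a rotation it lies in the line $x_1=0$.

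\subsection*{A beam that begins}

For every $t\ne0$, the origin is the only point of $Y_\infty$ nearest to $te_1$. Let $y_j\in Y$ be nearest to $r_je_1$, and put $R_j=S(r_je_1)$. Then $y_j=o(r_j)$ and $R_j/r_j\to1$. Move $Y$ by the orientation-preserving rigid motion that takes $y_j$ to $0$ and $r_je_1$ to $R_je_1$. Let $f_j\in\mathcal G$ be the distance transform of the moved set. We still have $f_j(R_jx)/R_j\to S_\infty(x)$ locally uniformly, and
\[
R_j-|x-R_je_1|\le f_j(x)\le|x| .
\]
For $0<t<1$ this gives $-s^2/(2(1-t))\le g_j\le s^2/(2t)$, so (a) holds. For $t<0$, every point of the moved set nearest to $(R_jt,\sqrt{R_j}\,s)$ is $o(R_j)$. Hence $\partial_1f_j(R_jt,\sqrt{R_j}\,s)\to-1$ for almost every such $(t,s)$, and (b) holds with $\gamma=-2$. This contradicts Lemma~\ref{lem:beam} and proves Theorem~\ref{thm:nogap}.

\section{Proof of Theorem~\ref{thm:outside}, parts (ii) and (iii)}\label{app:example}

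\subsection*{The construction}

Let $\beta_0\ge\beta_1\ge\cdots$ be a finite or infinite sequence of positive angles with
\[
\beta_0\le\frac{\pi}{12},\qquad\beta_m\ge\frac34\beta_{m-1},\qquad\sum\beta_m^2\le\frac14 .
\]
The only segment of generation $0$ is $[0,1]\times\{0\}$. A segment of generation $m$ is \emph{active} if $\beta_m$ is defined and the segment makes an angle at most $\pi/4$ with the horizontal. Beneath each active segment we attach an isosceles triangle with that segment as base and with base angles $\beta_m$. Its two legs replace the base and belong to generation $m+1$.

All inclinations are at most $\pi/3$. Each stage is therefore the graph of a nonpositive $\sqrt3$-Lipschitz function vanishing at $0$ and $1$, and this graph contains all earlier vertices. Let $Y$ be the closure of the set of all vertices. It lies on the limiting graph, inside an equilateral triangle of side one. So $Y$ is admissible and $\ell_0(Y)\le2$.

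A segment of generation $m$ has length $2^{-m}\prod_{j<m}\sec\beta_j\in[2^{-m},2^{1-m}]$. The inclinations along a line of descent are the partial sums of $\sum\pm\beta_j$. By Kolmogorov's maximal inequality, at least $(1-4/\pi^2)2^m\ge2^{m-1}$ segments of generation $m$ are active, provided $\beta_m$ is defined.

\subsection*{The circumscribed disks are empty}

We use Delaunay's local argument \cite{Delaunay} to show that the open circumscribed disk of each triangle misses $Y$. It suffices to treat the vertices and triangles of a finite stage. If two triangles share a segment of generation $m$, the angles opposite to it are $\beta_{m-1}$ and $\pi-2\beta_m$. Their sum is less than $\pi$. Hence the part of either disk beyond the shared segment lies in the other disk.

Suppose that a vertex $y$ lies in the disk of some triangle. Walk straight to $y$ from a generic interior point of that triangle. The point $y$ remains in the disk of each triangle crossed, so it is a vertex of none of them. The walk must therefore leave the union of the triangles through a boundary segment, and $y$ lies in the cap of the last disk beyond that segment. For the segment of generation $0$, this cap lies in $x_2>0$. For any other boundary segment, the arc of the cap meets its chord at an angle at most $\pi/12$. Since $\pi/3+\pi/12<\pi/2$, the cap lies in the open vertical strip spanned by the chord. Neither region contains a vertex, which is a contradiction.

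\subsection*{The folds}

Let $[p,q]$ be an active segment of generation $m\ge1$ and length $b$. The circumcenters $z_0,z_1$ of its two triangles lie on its perpendicular bisector, above the segment, at heights $\frac b2\cot\beta_{m-1}$ and $\frac b2\cot2\beta_m$. Thus $|z_0-z_1|$ is comparable to $b/\beta_m$. Seen from a point of $[z_0,z_1]$, the segment $[p,q]$ subtends an angle $2a$ with $\beta_{m-1}\le a\le2\beta_m$.

Because the disks are empty, $p$ and $q$ are nearest points of $Y$ to both $z_0$ and $z_1$. Voronoi cells are convex, so
\[
S(x)=\min(|x-p|,|x-q|)
\]
on the union of the triangles $pz_0z_1$ and $qz_0z_1$. This region contains the disk of radius $cb$ about each point $z$ in the middle third of $[z_0,z_1]$. The regions of different segments overlap in zero area. Indeed, a point inside $pz_0z_1$ has $p$ as its only nearest point, and the ray from $p$ through it leaves the cell of $p$ at a point whose nearest points are exactly $p$ and $q$.

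\subsection*{The exterior power}

Magnify by $D=1/\tau$ and put $N=\lfloor\frac12\log_2D\rfloor$. Assume that $N$ is large and that $\beta_N$ is defined and at least $1/N$. Consider the active segments with $N/2\le m\le N$. Their magnified lengths satisfy $\sqrt D\le b\le2^{1-N/2}D$. Their regions lie within $CNb$ of $Y$, and so inside $B(0,3D/2)$.

For $z$ as above, use coordinates centered at $z$ with first axis along the fold, pointing away from $[p,q]$. Let $w$ be the wave in \eqref{eq:wedge} with $\lambda=1$. Then
\[
|u(z+x)-u(z)w(x)|\le C|x|^2/b\qquad\text{for all }x\in\R^2 .
\]
This follows from Taylor's formula for $|x|\le cb$ and is trivial otherwise.

Take a filter with $\hat k$ supported in $\rho\le|\xi|\le\rho+3$ and equal to one on $\rho+1\le|\xi|\le\rho+2$. The denominator in \eqref{eq:wedge} is then positive on the support of the integrand. So $|k*w(x)|\ge c\sin a$ for $|x_2|\le1/(\rho+3)$. Consequently
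\[
|k*u|\ge c\beta_m-C/b\ge c\beta_m
\]
on a rectangle of length $cb/\beta_m$ and width $c$ inside the region. Each active segment thus contributes at least $cb\beta_m$ to $\int|k*u|^2$, and each generation contributes at least $cD\beta_m$. By \eqref{eq:rescale} and \eqref{eq:window2},
\[
E_\rho(\tau)\ge c\,\tau N\beta_N .
\]
For (ii), take the finite sequence $\beta_0=\dots=\beta_N=1/(2\sqrt{N+1})$. For (iii), take the infinite sequence $\beta_m=1/\big(2\sqrt{m+10}\,\log(m+10)\big)$. Both satisfy all of our conditions when $\tau$ is small. This completes the proof of Theorem~\ref{thm:outside}.

\end{document}
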